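\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}

\title{A Short Proof of the Risk Asymptotics\\ for Private Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kova\v{c}evi\'c, Cyffers, Sarao Mannelli and Mondelli found deterministic equivalents for the bias and variance of weighted ridge regression on heterogeneous sources with privatized labels. Their proof imports two general resolvent theorems, removes an auxiliary regularization from each, and differentiates the resulting fixed points. We prove their theorem, under the same assumptions, without any of these steps. We observe that \emph{(i)} two approximate solutions of the fixed point equation are close to each other; \emph{(ii)} after a small perturbation of the ridge, an explicit matrix read off from the theorem is an approximate solution; and \emph{(iii)} so is the expected resolvent. One difference quotient then gives both the bias and the variance. Besides two textbook moment inequalities, we need only the classical lower bound on the smallest singular value of a tall matrix, and this only when the ridge penalties are allowed to vanish.
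\end{abstract}

\section{Introduction}

How much random matrix theory does it take to predict the value of a private dataset? \citet{kovacevic2026} study a learner who combines its own sample with auxiliary samples that have different covariances, different regression vectors and noisy labels. Their main theorem expresses the asymptotic test error through population quantities, so sources can be ranked before they are acquired. The convergence is almost sure, it requires only eight moments, and it covers arbitrary signal directions and zero ridge penalties.

The difficulty is that both bias and variance involve a product $\hat QS_1\hat Q$, where $\hat Q$ is a random resolvent and $S_1$ is the target covariance. The usual approach, which the original proof follows, is to obtain deterministic equivalents for a whole family of resolvents and then differentiate along the family. Since the equivalents are defined implicitly, one must solve the fixed point equation for each member of the family and show that the solution is smooth, uniformly in the dimension. However, the theorem already tells us what the derivative should be. This suggests a question:

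\begin{quote}
\emph{Is it enough to substitute the claimed answer into the fixed point equation?}
\end{quote}

We show that it is. The theorem is that of \citet{kovacevic2026}, and our contribution is its proof:
\begin{itemize}[itemsep=2pt,leftmargin=*]
\item \textbf{Comparison in place of differentiation.} A short inequality bounds the distance between two approximate solutions (Lemma~\ref{lem:comparison}). It gives uniqueness, identifies the expected resolvent to first order in the perturbation, and absorbs the auxiliary regularization. The perturbed equation is never solved, and no implicit function is differentiated.
\item \textbf{One perturbation for bias and variance.} The variance is a difference quotient of sums of leverage scores, along the same perturbation that gives the bias. Its formula appears directly in its final form.
\item \textbf{No imported deterministic equivalent.} The lemma asks only that the expected resolvent satisfy the equation up to a small residual. We prove this in full by one leave-one-out computation.
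\end{itemize}

\section{Related work}

\paragraph{Deterministic equivalents for the risk.}
To our knowledge, the only earlier proof of Theorem~\ref{thm:main} is that of \citet{kovacevic2026}. It takes normalized traces from \citet[Theorem~1]{wagner2012} and quadratic forms from \citet[Theorem~1.6]{louart2026}. For positive ridges, one could instead start from the two-resolvent estimates of \citet[Corollary~1.7]{louart2026}. These are far more general than what is needed here, and they rest on a theory of the fixed point for complex matrix parameters, its holomorphic dependence, and Cauchy's formula. \citet{stark2026} treat products of two resolvents by an averaging argument, for a single population covariance, and \citet{ilbert2024} analyze a related multi-task model under concentration assumptions. Writing the bias as the derivative of a perturbed resolvent is standard \citep{hastie2022}, and the direction $S_1$ that we use is the one used for the bias by \citet{kovacevic2026}.

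\paragraph{Leave-one-out arguments and monotone fixed points.}
Our probabilistic step is the classical combination of rank-one updates and martingale differences \citep{bai2010,hachem2013}. Centering at the expected resolvent, and testing against matrices of bounded nuclear norm, follows \citet{louart2018}. Lemma~\ref{lem:comparison} applies the principle that monotone, subhomogeneous maps contract ratios. This principle appears in \citet{thompson1963} and \citet{yates1995}, and it was developed for resolvent equations by \citet{louart2020}. \citet{kovacevic2026} use it too, on exact solutions, to prove uniqueness and to remove their regularization. We also borrow, and reprove, their estimate \eqref{eq:Jbound}. Our simplification comes from applying the principle to an explicit first-order guess.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \citet{kovacevic2026} and keep their notation.

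\paragraph{Linear model with privatized labels.}
There are $C\ge2$ clients, with $C$ fixed, and client $1$ is the target. Client $c$ holds
\[
X_c=Z_c\Sigma_c^{1/2}\in\R^{n_c\times d},\qquad y_c=X_c\beta_c+\varepsilon_c ,
\]
where $\varepsilon_c$ has independent centered entries of variance $\sigma_c^2$. Each client $c\ge2$ clips its labels and adds $\xi_c\sim\mathcal N(0,\sigma_{y,\mathrm{DP},c}^2I)$. The noise vectors are independent of each other, of the designs and of the signals. The total noise levels are $s_1^2=\sigma_1^2$ and $s_c^2=\sigma_c^2+\sigma_{y,\mathrm{DP},c}^2$ for $c\ge2$.

Stack $\beta=\beta_1$ and the shifts $\delta_c=\beta_c-\beta$ into $\theta\in\R^{Cd}$. Index its blocks by $\cJ=\{\beta,\delta_2,\dots,\delta_C\}$, and let $P_j$ be the orthogonal projection onto block $j$. Define $L_c\in\R^{d\times Cd}$ by $L_1\theta=\beta$ and $L_c\theta=\beta+\delta_c$ for $c\ge2$. With $n=\sum_cn_c$, set
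\[
\pi_c=\frac{n_c}{n},\qquad \gamma_c=\frac d{n_c},\qquad S_c=L_c^\top\Sigma_cL_c,\qquad \hat S_c=\frac1nL_c^\top X_c^\top X_cL_c .
\]

\paragraph{Assumptions.}
All quantities are indexed by $n\to\infty$.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item\label{A1} Each $\pi_c$ and each $\gamma_c$ has a limit in $(0,1)$.
\item\label{A2} The entries of $Z_1,\dots,Z_C$ are independent, identically distributed within each client, and independent of $\theta$. They have mean $0$, variance $1$ and uniformly bounded eighth moments. Almost surely, $\sup_n\|\theta\|<\infty$.
\item\label{A3} The $\Sigma_c$ are deterministic, with eigenvalues in a fixed compact subset of $(0,\infty)$.
\item\label{A4} The noise variances are constants.
\item\label{A5} Almost surely, no label is clipped once $n$ is large.
\end{enumerate}
The last assertion of the theorem also uses the following.
\begin{enumerate}[label=(A\arabic*),start=6]
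\item\label{A6} Block $j$ of $\theta$ equals $r_ju_j/\sqrt d$, where $r_j>0$ is a constant. The coordinates of $u=(u_j)_{j\in\cJ}$ are independent, with mean $0$, variance $1$ and uniformly bounded eighth moments. We put $\tau_j=nr_j^2/d$.
\end{enumerate}

\paragraph{Weighted ridge estimator.}
Take deterministic weights $w_1=1,w_2,\dots,w_C$ in a fixed compact subset of $(0,\infty)$, and bounded deterministic penalties $\lambda_j\ge0$. Set
\[
\Lambda=\sum_{j\in\cJ}\lambda_jP_j,\qquad \hat S=\sum_cw_c\hat S_c,\qquad \hat Q=(\hat S+\Lambda)^{-1}.
\]
As in the original paper, bias and variance refer to the unclipped labels $\tilde y_1=y_1$ and $\tilde y_c=y_c+\xi_c$, which by \ref{A5} are eventually the released ones. The minimizer of $\frac1n\sum_cw_c\|\tilde y_c-X_cL_c\vartheta\|^2+\vartheta^\top\Lambda\vartheta$ over $\vartheta\in\R^{Cd}$ is
\[
\hat\theta=\frac1n\hat Q\sum_cw_cL_c^\top X_c^\top\tilde y_c
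=\theta-\hat Q\Lambda\theta+\frac1n\hat Q\sum_cw_cL_c^\top X_c^\top(\tilde y_c-X_c\beta_c).
\]

\paragraph{Prediction risk.}
The excess risk on the target is the expectation of $(\hat\theta-\theta)^\top S_1(\hat\theta-\theta)$ over the noise. The vectors $\tilde y_c-X_c\beta_c$ are independent and centered, with covariances $s_c^2I$. Hence the risk is the sum of the bias and variance
\begin{equation}\label{eq:BV}
B=\theta^\top\Lambda\hat QS_1\hat Q\Lambda\theta,\qquad
V=\frac1n\sum_cw_c^2s_c^2\Tr(\hat S_c\hat QS_1\hat Q).
\end{equation}

\section{Theoretical results}

\paragraph{Deterministic equivalent.}
Consider the following equation for a matrix $\bar Q\succ0$:
\begin{equation}\label{eq:fp}
\bar Q=\Big[\Lambda+\sum_c\frac{\pi_cw_cS_c}{1+e_c}\Big]^{-1},\qquad e_c=\frac{w_c}n\Tr(S_c\bar Q).
\end{equation}
From its solution, form $J\in\R^{C\times C}$, $b,g\in\R^C$ and $\cK\in\R^{Cd\times Cd}$ by
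\begin{gather}
J_{ck}=\frac{\pi_kw_cw_k}{n(1+e_k)^2}\Tr(S_c\bar QS_k\bar Q),\qquad
b_c=\frac{w_c}n\Tr(S_c\bar QS_1\bar Q),\qquad g=(I_C-J)^{-1}b,\label{eq:Jbg}\\
\cK=\bar QD\bar Q,\qquad\text{where}\quad D=S_1+\sum_c\frac{\pi_cw_cg_c}{(1+e_c)^2}S_c.\label{eq:K}
\end{gather}

\begin{theorem}[{\citealp[Theorem~1]{kovacevic2026}}]\label{thm:main}
Assume \ref{A1}--\ref{A5}. For all large $n$, equation \eqref{eq:fp} has a unique positive-definite solution and $I_C-J$ is invertible. Almost surely, $|B-\cB|\to0$ and $|V-\cV|\to0$, where
\begin{equation}\label{eq:main}
\cB=\theta^\top\Lambda\cK\Lambda\theta,\qquad \cV=\sum_c\frac{\pi_cw_cg_cs_c^2}{(1+e_c)^2}.
\end{equation}
Under \ref{A6} in addition, the same holds with $\cB$ replaced by
\begin{equation}\label{eq:avg}
\sum_{j\in\cJ}\frac{\tau_j\lambda_j^2}{n}\Tr(P_j\cK).
\end{equation}
\end{theorem}

We outline the argument here and give it in full in Appendix~\ref{app:proof}.

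\medskip
\noindent\emph{Idea of the proof.}
Choose a step $h=h_n$ that tends to zero slowly. For $t\in\{0,h\}$, replace the ridge $\Lambda$ by $\Lambda+tS_1+h^2I$, and call the resulting resolvent $Q_t$. Substitution shows that $\bar Q-t\cK$ satisfies \eqref{eq:fp}, with the new ridge, up to $O(h^2)$. A leave-one-out computation shows the same for $\E Q_t$. By comparison, $\E Q_t=\bar Q-t\cK+O(h^2)$. The fluctuations are smaller than $h^2$, so in quadratic forms
\[
\hat QS_1\hat Q\approx\frac{Q_0-Q_h}{h}\approx\cK,
\]
which gives the bias. For the variance, $w_c\Tr(\hat S_cQ_t)$ is the sum of the $n_c$ leverage scores of client $c$, whose average is close to $1-1/(1+e_c-tg_c)$. The same difference quotient turns this into the factor $g_c/(1+e_c)^2$ of \eqref{eq:main}.

\begin{remark}
Besides its two resolvent theorems, the original proof uses derivatives in $2C$ directions: the $C$ ridges, the $C-1$ auxiliary weights, and $S_1$. It controls them by the implicit function theorem and uniform second-derivative bounds, and it recovers $\cV$ through a symmetry identity for $(I_C-J)^{-1}$. It also needs a separate limit to reach zero ridge, and an upper bound on $\|\hat S\|$. None of this is needed below. Step~3 is the only argument that we add in exchange for the two resolvent theorems.
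\end{remark}

\section{Concluding remarks}

The proof has two by-products. First, one may take $h=n^{-1/10}$ for large $n$, so all errors in Theorem~\ref{thm:main} are almost surely $O(n^{-1/10})$. We do not expect this exponent to be sharp. Second, if all penalties are at least a constant $\lambda_->0$, then $\bar Q$ and all the resolvents have norm at most $1/\lambda_-$. No singular value estimate is then needed, and the theorem follows from the two moment inequalities alone.

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{bai2010}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Bai and Yin(1993)]{baiyin1993}
Z.~D. Bai and Y.~Q. Yin.
Limit of the smallest eigenvalue of a large dimensional sample covariance matrix.
\emph{Annals of Probability}, 21(3):1275--1294, 1993.

\bibitem[Burkholder(1973)]{burkholder1973}
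D.~L. Burkholder.
Distribution function inequalities for martingales.
\emph{Annals of Probability}, 1(1):19--42, 1973.

\bibitem[Hachem et~al.(2013)]{hachem2013}
W.~Hachem, P.~Loubaton, J.~Najim, and P.~Vallet.
On bilinear forms based on the resolvent of large random matrices.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49(1):36--63, 2013.

\bibitem[Hastie et~al.(2022)]{hastie2022}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
\emph{Annals of Statistics}, 50(2):949--986, 2022.

\bibitem[Ilbert et~al.(2024)]{ilbert2024}
R.~Ilbert, M.~Tiomoko, C.~Louart, A.~Odonnat, V.~Feofanov, T.~Palpanas, and I.~Redko.
Analysing multi-task regression via random matrix theory with application to time series forecasting.
arXiv:2406.10327, 2024.

\bibitem[Kova\v{c}evi\'c et~al.(2026)]{kovacevic2026}
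F.~Kova\v{c}evi\'c, E.~Cyffers, S.~Sarao Mannelli, and M.~Mondelli.
High-dimensional asymptotics and dataset selection for private transfer learning.
arXiv:2610.02578, 2026.

\bibitem[Louart(2026)]{louart2026}
C.~Louart.
Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control.
arXiv:2109.02644, version of 2026.

\bibitem[Louart and Couillet(2018)]{louart2018}
C.~Louart and R.~Couillet.
Concentration of measure and large random matrices with an application to sample covariance matrices.
arXiv:1805.08295, 2018.

\bibitem[Louart and Couillet(2020)]{louart2020}
C.~Louart and R.~Couillet.
A concentration of measure and random matrix approach to large dimensional robust statistics.
arXiv:2006.09728, 2020.

\bibitem[Stark and D\"ornemann(2026)]{stark2026}
T.~Stark and N.~D\"ornemann.
Quantitative resolvent calculus for sample covariance matrices.
arXiv:2610.33087, 2026.

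\bibitem[Thompson(1963)]{thompson1963}
A.~C. Thompson.
On certain contraction mappings in a partially ordered vector space.
\emph{Proceedings of the American Mathematical Society}, 14:438--443, 1963.

\bibitem[Tikhomirov(2016)]{tikhomirov2016}
K.~E. Tikhomirov.
The smallest singular value of random rectangular matrices with no moment assumptions on entries.
\emph{Israel Journal of Mathematics}, 212(1):289--314, 2016.

\bibitem[Wagner et~al.(2012)]{wagner2012}
S.~Wagner, R.~Couillet, M.~Debbah, and D.~T.~M. Slock.
Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback.
\emph{IEEE Transactions on Information Theory}, 58(7):4509--4537, 2012.

\bibitem[Yates(1995)]{yates1995}
R.~D. Yates.
A framework for uplink power control in cellular radio systems.
\emph{IEEE Journal on Selected Areas in Communications}, 13(7):1341--1347, 1995.

\end{thebibliography}

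\appendix

\section{Technical preliminaries}\label{app:tools}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For matrices, $O(\cdot)$ refers to the operator norm. Implied constants, and the constant $K$, depend only on the constants of Section~\ref{sec:prelim}, and $n$ is always large.

Set $T_c=w_cS_c$ and $\hat T_c=w_c\hat S_c$. Number the samples $1,\dots,n$, and let $\cI_c$ index those of client $c$. For $i\in\cI_c$, let $z_i^\top$ be the corresponding row of $Z_c$ and put $x_i=\sqrt{w_c}\,L_c^\top\Sigma_c^{1/2}z_i$. The $x_i$ are independent, and
\[
\E x_ix_i^\top=T_c,\qquad \hat T_c=\frac1n\sum_{i\in\cI_c}x_ix_i^\top .
\]

\subsection{Moment inequalities}

\paragraph{Quadratic forms.}
Let $z$ have independent coordinates with mean $0$, variance $1$ and uniformly bounded eighth moments. By \citet[Lemma~B.26]{bai2010}, every deterministic square matrix $A$ satisfies
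\begin{equation}\label{eq:qf0}
\|z^\top Az-\Tr A\|_{L^4}\le K\|A\|_F .
\end{equation}
By conditioning, for $i\in\cI_c$ and any random $A$ independent of $x_i$,
\begin{equation}\label{eq:qf}
\|x_i^\top Ax_i-\Tr(T_cA)\|_{L^4}\le K(\E\|A\|_F^4)^{1/4},\qquad
\|x_i^\top Ax_i\|_{L^4}\le K(\E\|A\|_*^4)^{1/4}.
\end{equation}

\paragraph{Martingales.}
Martingale differences $\Delta_i$ satisfy $\|\sum_i\Delta_i\|_{L^4}^2\le K\|\sum_i\Delta_i^2\|_{L^2}\le K\sum_i\|\Delta_i\|_{L^4}^2$ \citep{burkholder1973}. Let $Y$ be a function of $x_1,\dots,x_n$, and let $Y_i$ be a function of the samples other than $x_i$. With $\E_i=\E[\,\cdot\mid x_1,\dots,x_i]$, the Doob martingale of $Y$ has differences $(\E_i-\E_{i-1})(Y-Y_i)$. Hence
\begin{equation}\label{eq:mart}
\|Y-\E Y\|_{L^4}\le K\sqrt n\,\max_i\|Y-Y_i\|_{L^4}.
\end{equation}

\paragraph{Almost sure bounds.}
For any sequence of random variables $W_n$,
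\begin{equation}\label{eq:BC}
\|W_n\|_{L^4}=O(n^{-1/2})\quad\Longrightarrow\quad\text{almost surely, $|W_n|\le n^{-1/5}$ for all large $n$.}
\end{equation}
Indeed, Markov's inequality bounds the failure probabilities by $O(n^{-6/5})$, which is summable.

\subsection{The smallest eigenvalue}

The matrix obtained by stacking $L_1,\dots,L_C$ is the Kronecker product of a fixed invertible $C\times C$ matrix with $I_d$. Therefore
\begin{equation}\label{eq:L}
\sum_cL_c^\top L_c\succeq K^{-1}I .
\end{equation}
Let $\hat S'$ be $\hat S$ with the last sample of each client omitted. For some constant $\kappa>0$,
\begin{equation}\label{eq:gap}
\text{almost surely,}\quad \hat S\succeq\hat S'\succeq\kappa I\quad\text{for all large $n$.}
\end{equation}
By \eqref{eq:L}, it suffices to bound $\lambda_{\min}(Z^\top Z/N)$ from below, where $Z$ consists of the first $N=n_c-1$ rows of $Z_c$. When these matrices are corners of one i.i.d.\ array, that eigenvalue converges almost surely to $(1-\sqrt{\lim\gamma_c})^2>0$ \citep{baiyin1993}. This is the result used in the original proof.

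If \ref{A2} is read as allowing general triangular arrays, use \citet[Theorem~1]{tikhomirov2016} instead. It states that, given $r>1$ and $q>0$, there are $a_1,a_2,N_0>0$ such that
\[
\Prob\big(\lambda_{\min}(Z^\top Z/N)\le a_1\big)\le e^{-a_2N}
\]
whenever $N\ge\max\{N_0,rd\}$ and $Z\in\R^{N\times d}$ has i.i.d.\ entries with $\inf_{m\in\R}\Prob(|Z_{11}-m|>1/2)\ge q$. The Paley--Zygmund inequality, applied to $(Z_{11}-m)^2$, verifies this condition with $q=9/(128\sup_n\E Z_{11}^4)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Step~1 compares approximate solutions of \eqref{eq:fp}. Steps~2 and~3 each exhibit one, and Step~4 reads off the risk. For $G,M\succeq0$, define
\[
\phi_c(G)=\frac1n\Tr(T_cG),\qquad F_M(G)=M+\sum_c\frac{\pi_cT_c}{1+\phi_c(G)} .
\]
Thus \eqref{eq:fp} reads $F_\Lambda(\bar Q)\bar Q=I$, with $e_c=\phi_c(\bar Q)$. We use the linear functional $\phi_c$ on arbitrary matrices, and note that $\|T_c/n\|_*=O(1)$.

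By \eqref{eq:gap}, the probability $p_n=\Prob(\hat S'\not\succeq\kappa I)$ tends to zero. Set
\[
h=\max\{n^{-1/10},p_n^{1/16}\}\to0,\qquad M_t=\Lambda+tS_1+h^2I,\qquad Q_t=(\hat S+M_t)^{-1},\qquad t\in\{0,h\}.
\]
With Tikhomirov's bound, $p_n$ is exponentially small, so that $h=n^{-1/10}$ for large $n$.

\paragraph{Step 1: Approximate solutions are close.}

\begin{lemma}[Comparison]\label{lem:comparison}
Let $M\succeq0$, $G,H\succ0$ and $0\le\epsilon<1$. If $\|F_M(G)G-I\|\le\epsilon$ and $\|F_M(H)H-I\|\le\epsilon$, then
\[
G-H\preceq2\epsilon\big(1+\max_c\phi_c(G)\big)G .
\]
By symmetry, $G=H$ if $\epsilon=0$, and $G-H=O(\epsilon)$ if $G,H=O(1)$.
\end{lemma}

\begin{proof}
The symmetric matrix $G^{1/2}F_M(G)G^{1/2}$ is similar to $F_M(G)G$, so its eigenvalues lie in $[1-\epsilon,1+\epsilon]$. The same holds for $H$. Thus
\[
F_M(G)\preceq(1+\epsilon)G^{-1},\qquad F_M(H)\succeq(1-\epsilon)H^{-1}.
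\]
Let $s\in[0,1)$ be the least nonnegative number with $H\succeq(1-s)G$, and let $\rho=\max_c\frac{\phi_c(G)}{1+\phi_c(G)}<1$. Then
\[
1+\phi_c(H)\ge1+(1-s)\phi_c(G)\ge(1-\rho s)\big(1+\phi_c(G)\big).
\]
Since $M\succeq0$, this gives $(1-\rho s)F_M(H)\preceq F_M(G)$. Inserting the two bounds above and inverting,
\[
H\succeq(1-\rho s)\frac{1-\epsilon}{1+\epsilon}\,G\succeq(1-\rho s-2\epsilon)G .
\]
Minimality of $s$ forces $s\le\rho s+2\epsilon$, that is, $s\le2\epsilon/(1-\rho)$. This is the claim.
\end{proof}

\paragraph{Step 2: The matrix $\bar Q-t\cK$ is an approximate solution.}
We first check that $\bar Q$ and $g$ exist and are bounded. Let $\gamma=\max_c\gamma_c$, which is bounded away from $1$, and let $S=\sum_c\pi_cT_c$. By \eqref{eq:L}, the matrix $G_*=(1-\gamma)^{-1}S^{-1}$ exists and is $O(1)$. Since $\pi_cT_c\preceq S$ and $T_c$ has rank $d$, we have $\Tr(\pi_cT_cS^{-1})\le d$, so $\phi_c(S^{-1})\le\gamma$. Consequently
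\[
1+\phi_c(G_*)\le\frac1{1-\gamma},\qquad F_\Lambda(G_*)^{-1}\preceq G_* .
\]
The map $G\mapsto F_\Lambda(G)^{-1}$ is continuous and order preserving, so its iterates from $0$ increase and stay below $G_*$. Their limit $\bar Q\preceq G_*$ solves \eqref{eq:fp}, and Lemma~\ref{lem:comparison} gives uniqueness.

Let $v_c=1+e_c\in[1,(1-\gamma)^{-1}]$. The entries of $J$ are nonnegative, and
\begin{equation}\label{eq:Jbound}
(Jv)_c=\phi_c\big(\bar Q(\bar Q^{-1}-\Lambda)\bar Q\big)\le e_c\le\gamma v_c .
\end{equation}
Hence the entries of $J^m$ are at most $\gamma^m/(1-\gamma)$, and $(I_C-J)^{-1}=\sum_{m\ge0}J^m=O(1)$. It follows that $g$, $D$ and $\cK$ are $O(1)$.

Now put $H_t=\bar Q-t\cK=\bar Q^{1/2}(I-t\bar Q^{1/2}D\bar Q^{1/2})\bar Q^{1/2}$, which is positive definite and $O(1)$. Definitions \eqref{eq:Jbg} and \eqref{eq:K} give $\phi_c(\cK)=b_c+(Jg)_c=g_c$, so $\phi_c(H_t)=e_c-tg_c$. Expanding the scalar fractions,
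\[
F_{M_t}(H_t)=\Lambda+tS_1+h^2I+\sum_c\frac{\pi_cT_c}{1+e_c-tg_c}=\bar Q^{-1}+tD+O(h^2).
\]
When we multiply by $H_t$, the terms linear in $t$ cancel:
\begin{equation}\label{eq:guess}
F_{M_t}(H_t)H_t=(\bar Q^{-1}+tD)(\bar Q-t\bar QD\bar Q)+O(h^2)=I+O(h^2).
\end{equation}

\paragraph{Step 3: The matrix $\E Q_t$ is an approximate solution.}
Fix $t\in\{0,h\}$ and write
\[
Q=Q_t,\qquad G=\E Q,\qquad Q_{-i}=\Big(\hat S-\frac1nx_ix_i^\top+M_t\Big)^{-1},\qquad \alpha_i=\frac1nx_i^\top Q_{-i}x_i\ge0 .
\]
The matrix $Q_{-i}$ is independent of $x_i$, and its norm never exceeds $h^{-2}$. As the samples of a client are exchangeable, its norm exceeds $\kappa^{-1}$ with probability at most $p_n$. Therefore
\begin{equation}\label{eq:mom}
\E\|Q_{-i}\|^8\le\kappa^{-8}+h^{-16}p_n\le\kappa^{-8}+1 .
\end{equation}
Since $0\prec Q\preceq Q_{-i}$, we also get $G\succ0$ and $G=O(1)$. The Sherman--Morrison formula gives
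\begin{equation}\label{eq:SM}
Q_{-i}-Q=\frac{Q_{-i}x_ix_i^\top Q_{-i}}{n(1+\alpha_i)},\qquad x_i^\top Q=\frac{x_i^\top Q_{-i}}{1+\alpha_i}.
\end{equation}

Let $A$ be deterministic with $\|A\|_*\le1$. All bounds below are uniform in $A$ and $i$. By \eqref{eq:SM}, $|\Tr(A(Q_{-i}-Q))|\le\frac1n|x_i^\top Q_{-i}AQ_{-i}x_i|$, and $\|Q_{-i}AQ_{-i}\|_*\le\|Q_{-i}\|^2$. Thus \eqref{eq:qf} and \eqref{eq:mom} give the first of the following bounds, and \eqref{eq:mart} then gives the second:
\begin{equation}\label{eq:conc}
\big\|\Tr(A(Q_{-i}-Q))\big\|_{L^4}=O(n^{-1}),\qquad \big\|\Tr(A(Q-G))\big\|_{L^4}=O(n^{-1/2}).
\end{equation}
Let $i\in\cI_c$. Since $\|Q_{-i}\|_F\le\sqrt{Cd}\,\|Q_{-i}\|$, \eqref{eq:qf} also gives $\|\alpha_i-\phi_c(Q_{-i})\|_{L^4}=O(n^{-1/2})$. Adding both bounds of \eqref{eq:conc}, with $A$ proportional to $T_c/n$, we obtain
\begin{equation}\label{eq:alpha}
\|\alpha_i-\phi_c(G)\|_{L^4}=O(n^{-1/2}).
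\end{equation}
It follows that
\[
\E\Tr(Ax_ix_i^\top Q)=\E\frac{x_i^\top Q_{-i}Ax_i}{1+\alpha_i}
=\frac{\E\Tr(AT_cQ_{-i})}{1+\phi_c(G)}+O(n^{-1/2})
=\frac{\Tr(AT_cG)}{1+\phi_c(G)}+O(n^{-1/2}).
\]
The first equality is \eqref{eq:SM}. The second uses Cauchy--Schwarz and \eqref{eq:alpha}, because $1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$ and the numerator is bounded in $L^4$ by \eqref{eq:qf} and \eqref{eq:mom}. The third uses \eqref{eq:conc}.

The operator norm is dual to the nuclear norm, so $\E[x_ix_i^\top Q]=T_cG/(1+\phi_c(G))+O(n^{-1/2})$. Averaging over $i$,
\[
I=\E\big[(M_t+\hat S)Q\big]=F_{M_t}(G)G+O(n^{-1/2}).
\]
As $n^{-1/2}\le h^2$, this and \eqref{eq:guess} allow us to apply Lemma~\ref{lem:comparison} to $G$ and $H_t$ with $\epsilon=O(h^2)$. We conclude that
\begin{equation}\label{eq:key}
\E Q_t=\bar Q-t\cK+O(h^2),\qquad \phi_c(\E Q_t)=e_c-tg_c+O(h^2).
\end{equation}

\paragraph{Step 4: Taking the difference quotient.}
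The displayed estimates in this step hold almost surely for all large $n$. We use \eqref{eq:BC} together with $n^{-1/5}\le h^2$. By \eqref{eq:gap}, the matrices $\hat Q$, $Q_0$ and $Q_h$ have norm at most $\kappa^{-1}$. The resolvent identity gives $Q_t=\hat Q+O(h)$ and $Q_0-Q_h=hQ_0S_1Q_h$. Hence
\begin{equation}\label{eq:diff}
\hat QS_1\hat Q=\frac{Q_0-Q_h}{h}+O(h).
\end{equation}

\emph{Bias.} Let $a=\Lambda\theta$, which is independent of the designs. Conditioning on $\theta$ shows that \eqref{eq:conc} holds for $A=aa^\top/\|a\|^2$, with $A=0$ if $a=0$. Then \eqref{eq:BC} and \eqref{eq:key} give
\[
a^\top Q_ta=a^\top\bar Qa-t\,a^\top\cK a+O(h^2)\|a\|^2,\qquad t\in\{0,h\}.
\]
By \eqref{eq:BV} and \eqref{eq:diff}, $B=a^\top\cK a+O(h)\|a\|^2$. Since $\|a\|$ is almost surely bounded, $B-\cB\to0$.

\emph{Variance.} We use \eqref{eq:SM}, then \eqref{eq:alpha} with Minkowski's inequality and \eqref{eq:BC}, and finally \eqref{eq:key}. As $x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, they give
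\[
\frac1n\Tr(\hat T_cQ_t)=\frac1n\sum_{i\in\cI_c}\frac{\alpha_i}{1+\alpha_i}
=\frac{\pi_c\,\phi_c(\E Q_t)}{1+\phi_c(\E Q_t)}+O(h^2)
=\frac{\pi_ce_c}{1+e_c}-\frac{t\,\pi_cg_c}{(1+e_c)^2}+O(h^2).
\]
In the same way, \eqref{eq:qf} with $A=I/n$ gives $\frac1n\Tr\hat T_c=\pi_c\phi_c(I)+O(h^2)=O(1)$. Since $\hat T_c\succeq0$, the error in \eqref{eq:diff} remains $O(h)$ when traced against $\hat T_c/n$. Therefore
\[
V=\sum_c\frac{w_cs_c^2}{n}\Tr(\hat T_c\hat QS_1\hat Q)=\sum_c\frac{\pi_cw_cg_cs_c^2}{(1+e_c)^2}+O(h)=\cV+O(h).
\]

\emph{Random signals.} Under \ref{A6}, $\cB=u^\top Au$, where $A=R\cK R/d$ and $R=\sum_jr_j\lambda_jP_j$. The matrix $A$ is deterministic and $\|A\|_F=O(n^{-1/2})$. By \eqref{eq:qf0} and \eqref{eq:BC},
\[
\cB=\Tr A+O(h^2)=\sum_{j\in\cJ}\frac{r_j^2\lambda_j^2}{d}\Tr(P_j\cK)+O(h^2).
\]
Since $r_j^2/d=\tau_j/n$, the sum is \eqref{eq:avg}. This proves Theorem~\ref{thm:main}.\qed

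\end{document}
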